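# Sharp Bounds on the Stability of Maximum Penalized Likelihood Density Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Penalized likelihood was proposed as a remedy for the instability of maximum likelihood density estimation. We determine how far, in $L^1$ and in the worst case, the replacement of one of $N$ observations can move the spline estimators and the three Good–Gaskins estimators studied by de Montricher, Tapia and Thompson. For a kernel estimator the answer is at most $2/N$. For the first Good–Gaskins estimator it is asymptotic to $2(\log N)/N$, whatever the penalty weight. For the second, with weights $\alpha$ and $\beta$ and with $\tau=\alpha/\sqrt{N\beta}$ held fixed, it has order $(\log N)/N$, $(\log N)^2/N$ or $N^{-1/2}$ according as $\tau>2$, $\tau=2$ or $\tau<2$. In the last case the pseudo estimator, whose square root is required to be nonnegative only at the observations, can be moved by an amount which does not tend to zero. The same is true of the spline estimators with a fixed weight. If their observations are confined to a fixed compact subinterval, the exact order is $N^{-1/2}$.

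## 1. Introduction

Let an estimator assign a probability density $f_{\mathbf x}$ to each sample $\mathbf x=(x_1,\dots,x_N)$. Call two samples *neighbors* if they differ in at most one entry. We define the *sensitivity* of the estimator by

$$S_N=\sup\{\|f_{\mathbf x}-f_{\tilde{\mathbf x}}\|_1:\ \mathbf x\text{ and }\tilde{\mathbf x}\text{ are neighbors}\}.\tag{1.1}$$

This is a finite sample relative of the gross error sensitivity of Hampel [8]. A histogram with fixed cells has $S_N\le 2/N$, and so does an estimator with a fixed nonnegative kernel. Devroye [4] used this fact to show that the $L^1$ error of such estimators is concentrated about its mean for every density.

Good and Gaskins [7] in 1971 proposed two roughness penalties for the likelihood. In 1975 de Montricher, Tapia and Thompson [3], motivated by the instability of unpenalized maximum likelihood, proved that both resulting estimators are well defined. They also introduced spline estimators based on the Sobolev spaces $H_0^s$. They showed further that the method of calculation in [7] replaces the second estimator by a different one, which they called the pseudo estimator. These results give no measure of stability. They also leave open whether the pseudo estimator is in any respect worse than the correct one.

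Klonias [9] in 1982 obtained convergence rates for the first estimator. Eggermont and LaRiccia [6] in 1999 compared it pointwise with a kernel estimator and obtained similar $L^1$ rates. One might therefore expect $S_N=O(1/N)$. The general stability bound of Bousquet and Elisseeff [1] for Hilbert space penalties requires a Lipschitz loss, which excludes the logarithm. The equation for the first estimator is a matrix scaling problem in the sense of Sinkhorn [13]. For such problems Carlier and Laborde [2] prove Lipschitz dependence when the kernel and the marginal densities are bounded above and below, and Eckstein and Nutz [5] prove Hölder estimates for the associated couplings. We know of no earlier determination of (1.1) for the estimators of [3].

We show that $S_N=O(1/N)$ fails for each of them, and we find what holds instead. Below, $\tau=\alpha/\sqrt{N\beta}$, and $\asymp$ denotes equality up to constant factors for large $N$.

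| Estimator | Conditions | Sensitivity |
|---|---|---|
| Spline, integer $s\ge1$ | fixed weight | positive, nondecreasing in $N$ |
| Spline, integer $s\ge1$ | fixed weight, samples in a fixed compact subinterval | $\asymp N^{-1/2}$ |
| First Good–Gaskins | any weight | $\sim 2(\log N)/N$ |
| Second, and pseudo | fixed $\tau>2$ | $\asymp(\log N)/N$ |
| Second, and pseudo | $\tau=2$ | $\asymp(\log N)^2/N$ |
| Second | $\tau\le\tau_0<2$ | $\asymp N^{-1/2}$ |
| Pseudo | $\tau\le\tau_0<2$ | $\asymp1$ |

If $\alpha$ and $\beta$ do not depend on $N$, the last two lines apply. The nonnegativity constraint emphasized in [3] then decides whether the influence of a single observation tends to zero. All these statements concern the worst sample, with weights that do not depend on the data.

Section 2 treats the spline estimators. Section 3 develops the tools common to the Good–Gaskins estimators and applies them to the first. Section 4 treats the second estimator and the pseudo estimator. No maximum principle is used there; the upper bounds for $\tau\ge2$ come from a Markov chain on the sample.

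We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. A *bump* is a smooth, nonnegative, nonzero function of compact support. The positive constants $c$ and $C$ may change from line to line, and never depend on $N$ or on the sample. Our examples use repeated observations. Since the estimates depend continuously on the sample (Propositions 2.1 and 3.1), the ties can be removed.

## 2. Stability of the Spline Estimators

Fix an integer $s\ge1$ and a weight $\alpha>0$. By a change of scale we may take the interval to be $(0,1)$. The spline estimate is the solution of the problem

$$\text{maximize }\sum_{i=1}^N\log v(x_i)-\alpha\|v^{(s)}\|^2;\quad\text{subject to }v\in H_0^s(0,1),\ \ v\ge0,\ \ \int v=1.\tag{2.1}$$

It exists and is unique [3, Section 2]. We extend it by zero to the line.

Put $\theta=2\alpha$ and $Lv=(-1)^sv^{(2s)}$. By the multiplier rule for concave problems, a density $v\in H_0^s$ which is positive at the sample solves (2.1) if and only if

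$$\theta Lv+\lambda=\nu,\qquad \nu=\sum_i\frac{\delta_{x_i}}{v(x_i)}+m\quad\text{on }(0,1),\tag{2.2}$$

for a real $\lambda$ and a measure $m\ge0$ carried by $\{v=0\}$. Cutoffs and monotone convergence allow us to test (2.2) with any difference of nonnegative members of $H_0^s$. Testing with $v$ gives

$$\lambda=N-\theta\|v^{(s)}\|^2.\tag{2.3}$$

**Proposition 2.1.** *Suppose a sequence of samples of size $N$ converges in $[0,1]^N$, and at least one limit point lies in $(0,1)$. Then the estimates converge uniformly to the estimate for the sample formed by the limit points in $(0,1)$. The multipliers $\lambda$ converge as well.*

*Proof.* Testing (2.2) with a fixed bump and using $\int v=1$ gives $\lambda\ge-C\theta$. By (2.3), both $\lambda$ and $\|v^{(s)}\|$ are bounded. Along a subsequence $\lambda$ converges, and $v$ converges weakly in $H_0^s$ and uniformly.

Testing with bumps shows that the measures $\nu$ are locally bounded in $(0,1)$. Hence $v(x_i)$ stays away from zero whenever $x_i$ has an interior limit. We may therefore pass to the limit in (2.2) in the sense of distributions on $(0,1)$. The atoms which approach an endpoint disappear, and the limit of $m$ vanishes wherever the limit of $v$ is positive. Thus the limit satisfies (2.2) for the reduced sample. Uniqueness gives convergence of the whole sequence. ∎

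Let $\mathbf x,\tilde{\mathbf x}$ be neighbors, with the entry $x$ replaced by $\tilde x$. We mark the quantities belonging to $\tilde{\mathbf x}$ with a tilde and put

$$e=v-\tilde v,\qquad w=v+\tilde v,\qquad\sigma=\nu+\tilde\nu,\qquad\Lambda=\lambda+\tilde\lambda.$$

Then $\theta Lw+\Lambda=\sigma$. Since $\int e=0$, we also have $\theta\|e^{(s)}\|^2=\int e\,d(\nu-\tilde\nu)$. The common observations and the measures $m,\tilde m$ contribute to this last integral exactly what they contribute to $-\int(e^2/w)\,d\sigma$, where $0/0=0$. At $x$ we use the identity $e/v+e^2/(wv)=2e/w$, and similarly at $\tilde x$. The result is

$$\theta\|e^{(s)}\|^2+\int\frac{e^2}{w}\,d\sigma=\frac{2e(x)}{w(x)}-\frac{2e(\tilde x)}{w(\tilde x)}\le4.\tag{2.4}$$

For a fixed weight the first term of (2.4) gives no decay in $N$. To use the second term we look for intervals on which $\sigma$ resembles a multiple of Lebesgue measure.

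**Lemma 2.2.** *There are $\kappa_0\in(0,1)$ and $C$, depending only on $s$, with the following property. Suppose $W\ge0$ is continuous on $(-6,6)$, $\int W\le\kappa_0$, and $\Sigma=LW+1$ is a nonnegative measure. Then, with $J=(-3,3)$, we have $\sup_JW\le C$, $\Sigma(J)\le C$, and*

$$\int_Jg^2\le C\int_Jg^2\,d\Sigma+C\int_J(g^{(s)})^2\qquad\text{for all }g\in H^s(J).$$

*Proof.* Testing with a bump bounds $\Sigma([-5,5])$. Hence the measure $W^{(2s)}$ has bounded total mass on $[-5,5]$. Together with $\int W\le1$, this bounds $W$ on $J$.

Suppose no $\kappa_0$ and $C$ give the last inequality. Then there are $W_k,g_k$ with $\int W_k\to0$ and $\int_Jg_k^2=1$ for which both integrals on the right tend to zero. A subsequence of $g_k$ converges uniformly to a nonzero polynomial $g$, while $\Sigma_k$ converges vaguely to Lebesgue measure. This gives $\int_Jg^2=0$, a contradiction. ∎

**Proposition 2.3.** *Let $I\subset(0,1)$ be a compact interval containing $n\ge1$ entries of $\mathbf x$. Then for every neighbor $\tilde{\mathbf x}$,*

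$$\|v-\tilde v\|_1\le Cn^{-1/2}\qquad\text{and}\qquad n\le C\max(\theta,\Lambda),$$

*where $C$ depends only on $s$ and $I$.*

*Proof.* Suppose first that $\Lambda\ge A\theta$, where $A=A(s,I)$ is large. Put $\kappa=6^{-2s-1}\kappa_0$. For each $t$ with $w(t)>0$ let $r$ be the largest positive solution of

$$\theta\int_{t-r}^{t+r}w=\kappa\Lambda r^{2s+1}.$$

Put $B=(t-r,t+r)$ and $h=\Lambda r^{2s}/\theta$, so that $hr=\kappa^{-1}\int_Bw$. Write $3B$ and $6B$ for the concentric dilates of $B$, and $E(J)$ for the part of the left side of (2.4) coming from a set $J$.

If $6B\subset(0,1)$, put $J=3B$. By the maximality of $r$, Lemma 2.2 applies to $W(\xi)=w(t+r\xi)/h$. It gives $w\le Ch$ on $J$, $\sigma(J)\le C\Lambda r$, and

$$\int_Je^2\le\frac C\Lambda\int_Je^2\,d\sigma+Cr^{2s}\int_J(e^{(s)})^2\le\frac{Ch}{\Lambda}E(J).$$

Otherwise put $J=6B$. The same bound for $\int_Je^2$ holds, because $J$ contains an endpoint, at which $e,\dots,e^{(s-1)}$ vanish. In both cases

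$$\int_J|e|\le C\Lambda^{-1/2}\Big(\int_Bw\Big)^{1/2}E(J)^{1/2}.\tag{2.5}$$

Let $Z$ be a compact subset of $\{w>0\}$. By Vitali's lemma there are finitely many disjoint intervals $B$, centered in $Z$, whose intervals $J$ cover $Z$. After redundant intervals are discarded, no point lies in more than two of the $J$. We sum (2.5) and use the Schwarz inequality, $\int w=2$ and (2.4). Letting $Z$ increase, we obtain $\|e\|_1\le C\Lambda^{-1/2}$.

Now let $Z$ be the set of entries of $\mathbf x$ in $I$. Since $r^{2s+1}\le2/(\kappa A)$, all the corresponding intervals $6B$ lie in $(0,1)$ when $A$ is large. Hence

$$n\le\int_Zw\,d\sigma\le C\Lambda\sum hr\le C\Lambda.$$

Both assertions follow in this case.

Suppose next that $\Lambda<A\theta$. Test $\theta Lw+\Lambda=\sigma\ge0$ with a bump equal to one on an open interval $I'\supset I$. This gives $|\Lambda|\le C\theta$ and $\sigma(I')\le C\theta$. As in Lemma 2.2 it follows that $w\le C$ on $I$, so $n\le\int_Iw\,d\sigma\le C\theta$. Finally $\|e\|_1\le C\|e^{(s)}\|\le C\theta^{-1/2}$ by (2.4). ∎

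For the lower bound we separate two clusters until the estimate first touches zero between them. We then move one observation to the point of contact.

**Proposition 2.4.** *Fix $s$, $\alpha$ and a compact interval $I\subset(0,1)$ of positive length. For large $N$ there are neighbors in $I^N$ with $\|v-\tilde v\|_1\ge cN^{-1/2}$.*

*Proof.* For samples in $I^N$ and large $N$, Proposition 2.3 with $\tilde{\mathbf x}=\mathbf x$ and (2.3) give $cN\le\lambda\le N$. Move the origin to the midpoint of $I$, take $(\theta/N)^{1/(2s+1)}$ as the unit of length, and rescale $v$ as a density. This preserves $L^1$ distances. With the multipliers renamed, (2.2) and (2.3) become

$$Lv+\lambda=\nu=\frac1N\sum_i\frac{\delta_{x_i}}{v(x_i)}+m,\qquad c\le\lambda\le1,\qquad\|v^{(s)}\|\le1.$$

In particular these densities are uniformly equicontinuous. For neighbors, (2.4) and Proposition 2.3 give

$$\|e\|_\infty\le C\big(\|e\|_1+\|e^{(s)}\|\big)\le CN^{-1/2}.\tag{2.6}$$

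Place $\lfloor N/2\rfloor$ observations at $-d$ and the others at $d$. Testing with bumps shows that the atoms of $\nu$ are bounded, so $v(\pm d)\ge c$. By equicontinuity there is $c_1>0$ such that $v\ge c_1$ within distance $c_1$ of $\pm d$.

If $v>0$ on $[-d,d]$, then $Lv=-\lambda$ on $(-d,d)$. Testing with a bump dilated to this interval gives $\lambda d\le Cd^{-2s}$, so $d\le C$. By Proposition 2.1 there is therefore a smallest $d$ for which $v$ has a zero $\tilde x\in[-d,d]$, and $c_1<d\le C$. Fix this $d$. Passing to the limit from smaller values shows that still $\nu=0$ on $(-d,d)$.

Move one observation to $\tilde x$. By (2.6), $\tilde v(\tilde x)\le CN^{-1/2}$, and $\tilde v>0$ on $[d-c_1,d]$ for large $N$. Let $\psi_0$ be a fixed bump supported in $(-c_1/4,c_1/4)$ with $\psi_0(0)=1$, and put

$$\psi(t)=\psi_0(t-\tilde x)-\psi_0(t-d+c_1/2).$$

Then $\psi$ is supported in $(-d,d)$, $\int\psi=0$, and $\tilde\nu$ vanishes where $\psi<0$. Consequently

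$$cN^{-1/2}\le\frac1{N\tilde v(\tilde x)}\le\int\psi\,d(\tilde\nu-\nu)=\int(\tilde v-v)L\psi\le C\|v-\tilde v\|_1.\qquad∎$$

**Theorem 2.5.** *Fix an integer $s\ge1$ and $\alpha>0$. The estimator (2.1) satisfies*

$$0<S_1\le S_2\le S_3\le\cdots.$$

*If the samples in (1.1) are restricted to a fixed compact subinterval of $(0,1)$ of positive length, then the supremum is $\asymp N^{-1/2}$.*

*Proof.* By (2.2), the atoms of $\theta Lv$ in $\{v>0\}$ are located exactly at the observations. Hence different samples of size one have different estimates, and $S_1>0$.

Given neighbors of size $N$, adjoin the same point to both and let it tend to $0$. Proposition 2.1 then gives $S_{N+1}\ge S_N$. The last assertion combines Propositions 2.3 and 2.4. ∎

## 3. Stability of the First Estimator of Good and Gaskins

Write $f=u^2$ on the real line. The first penalty of Good and Gaskins is $\alpha\int f'^2/f=4\alpha\|u'\|^2$, with $\alpha>0$. The second is $\alpha\|u'\|^2+\beta\|u''\|^2$, with $\alpha\ge0$ and $\beta>0$. We divide the penalized log likelihood by $N$ and change the unit of length, which does not affect $S_N$. The penalties become

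$$Q(u)=\|u'\|^2\quad(s=1),\qquad\quad Q(u)=\tau\|u'\|^2+\|u''\|^2\quad(s=2),$$

where $\tau=\alpha/\sqrt{N\beta}$. Let $L$ now denote the associated operator, so that $Lu=-u''$ or $Lu=u^{(4)}-\tau u''$.

For a probability measure $\mu$ of finite support, consider the problem

$$\text{maximize }2\int\log u\,d\mu-Q(u);\quad\text{subject to }u\in H^s(\mathbb R),\ \ \|u\|=1,\ \ u\ge0.\tag{3.1}$$

We call its solution the *root*. The *pseudo root* solves the same problem with $u\ge0$ required only on the support of $\mu$. When $\mu$ is the empirical measure, their squares are the estimate and the pseudo estimate of [3].

Existence and uniqueness are due to [3]. We give a proof which also bounds the multiplier uniformly in $\mu$. It uses a positivity device for Fourier transforms usually attributed to Wiener.

**Proposition 3.1.** *The root and the pseudo root exist and are unique. They depend continuously, in $H^s$, on the positions and the positive masses of the atoms of $\mu$. Each satisfies*

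$$(L+\lambda)u=\nu=\mu/u+m,\qquad\lambda=1-Q(u)\in[5/32,\,1).\tag{3.2}$$

*Here $m\ge0$ is carried by $\{u=0\}$, and $m=0$ for the pseudo root. Conversely, a feasible function which is positive at the atoms and satisfies the differential equation, with such an $m$ and some $\lambda>0$, is the solution.*

*Proof.* For $\lambda>0$, drop the constraint $\|u\|=1$ and subtract $\lambda\|u\|^2$ from the objective. The new objective is strictly concave, weakly upper semicontinuous and coercive, so it has a unique maximizer $u_\lambda$. This maximizer is characterized by the differential equation in (3.2). Testing with $u_\lambda$ gives

$$Q(u_\lambda)+\lambda\|u_\lambda\|^2=1.\tag{3.3}$$

If $\lambda$ and the atoms converge, every weak limit of the maximizers is the maximizer for the limiting data. By (3.3) the convergence is strong.

Let $\hat L(\xi)$ be the symbol of $L$, and choose $h$ with $\hat L(1/h)=\lambda$. Then

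$$\tfrac12\lambda(1+h^2\xi^2)\le\lambda+\hat L(\xi)\le\lambda(1+h^2\xi^2)^2.$$

The functions with Fourier transforms $(1+\xi^2)^{-1}$ and $(1+\xi^2)^{-4}$ are

$$\tfrac12e^{-|t|}\qquad\text{and}\qquad\tfrac1{96}\big(15+15|t|+6t^2+|t|^3\big)e^{-|t|}.$$

The first is at most $16/5$ times the second. Since $\nu\ge0$, the same inequality holds between the corresponding energies of $\nu$. By Plancherel's theorem, with integrals taken against $d\xi/2\pi$,

$$1=\int\frac{|\hat\nu|^2}{\lambda+\hat L}\le\frac2\lambda\int\frac{|\hat\nu|^2}{1+h^2\xi^2}\le\frac{32}{5\lambda}\int\frac{|\hat\nu|^2}{(1+h^2\xi^2)^4}\le\frac{32}5\lambda\|u_\lambda\|^2.$$

Thus $\|u_{5/32}\|\ge1$, while $\|u_1\|<1$ by (3.3). Hence $\|u_\lambda\|=1$ for some $\lambda\in[5/32,1)$. Any $u_\lambda$ of norm one is the unique solution of the constrained problem. Continuity of the solution follows on passing to subsequences along which $\lambda$ converges. ∎

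In all cases $\|u'\|\le1$, and hence $\|u\|_\infty^2\le\|u\|\,\|u'\|\le1$.

**Proposition 3.2.** *Let $u,\tilde u$ be the roots for $\mu=\mu_0+\varepsilon\delta_x$ and $\tilde\mu=\mu_0+\varepsilon\delta_{\tilde x}$, where $\mu_0\ge0$. Then $e=u-\tilde u$ satisfies*

$$Q(e)+\tfrac5{32}\|e\|^2\le2\varepsilon.$$

*Consequently $\|u^2-\tilde u^2\|_1\le8\sqrt\varepsilon$ and $\|e\|_\infty+|\lambda-\tilde\lambda|\le C\sqrt\varepsilon$.*

*Proof.* As in [1], we subtract the two optimality conditions. Since $\langle u,e\rangle=-\langle\tilde u,e\rangle=\|e\|^2/2$, we obtain

$$Q(e)+\frac{\lambda+\tilde\lambda}2\|e\|^2=2\varepsilon-\varepsilon\frac{\tilde u(x)}{u(x)}-\varepsilon\frac{u(\tilde x)}{\tilde u(\tilde x)}-\int\frac{e^2}{u\tilde u}\,d\mu_0-\int\tilde u\,dm-\int u\,d\tilde m.$$

Every subtracted term is nonnegative. The consequences follow from $\|u^2-\tilde u^2\|_1\le2\|e\|$, Sobolev's inequality and $\lambda=1-Q(u)$. ∎

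**Remark.** The proof uses $u(\tilde x)\ge0$, although $\tilde x$ need not belong to the sample which defines $u$. This is exactly the constraint that the pseudo estimator omits.

Let $K$ be the fundamental solution of $L+\lambda$ which decays at infinity. We speak of the *positive case* if $s=1$, or if $s=2$ and $\tau\ge2$. For $s=1$,

$$K(t)=e^{-p|t|}/(2p),\qquad p=\sqrt\lambda.$$

For $s=2$ and $\tau\ge2$, the symbol factors as $(\xi^2+p^2)(\xi^2+q^2)$ with $0<p<q$, so $K$ is a convolution of two such kernels. In either case $K>0$, $|K'|\le pK$ and $p\le1$. The pseudo root $K*(\mu/u)$ is then positive, and so it equals the root. Thus

$$u=K*\nu,\qquad\nu=\mu/u,\qquad|u'|\le pu.$$

It follows that

$$T(x,y)=\frac{K(x-y)\,\nu\{y\}}{u(x)}$$

is a stochastic matrix on the support of $\mu$. Let $E_x$ denote expectation for a point $X$ with law $T(x,\cdot)$. Then

$$\frac{(K*u)(x)}{u(x)}=E_x\Big[\frac{K*K}{K}(X-x)\Big].\tag{3.4}$$

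Let $G$ be the inverse of the positive definite operator $L+\lambda+\mu/u^2$ from $H^s$ to $H^{-s}$. Put

$$A(x)=\frac{\|u\,G\delta_x\|_1}{u(x)},\qquad A^*(\mu)=\max_{x\in\operatorname{supp}\mu}A(x).$$

**Proposition 3.3.** *In the positive case, with the notation of Proposition 3.2,*

$$\|u^2-\tilde u^2\|_1\le C_0\,\varepsilon\int_0^1A^*\big((1-\vartheta)\mu+\vartheta\tilde\mu\big)\,d\vartheta,$$

*where $C_0$ is absolute. If $s=1$, then $G$ preserves positivity and we may take $C_0=4$.*

*Proof.* Let $u,\lambda$ now belong to the intermediate measure. By the Schwarz inequality,

$$\langle u,Gu\rangle\ge\frac{\|u\|^4}{\langle u,G^{-1}u\rangle}=\frac12.$$

Hence the equations $(L+\lambda)u=\mu/u$ and $\|u\|^2=1$ have an invertible linearization. The implicit function theorem and the converse in Proposition 3.1 show that $(u,\lambda)$ is continuously differentiable for $0<\vartheta<1$. It is continuous at the endpoints by Proposition 3.2.

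With $z_y=G\delta_y/u(y)$, differentiation gives

$$u\dot u=\varepsilon u(z_{\tilde x}-z_x)-\varepsilon\langle u,z_{\tilde x}-z_x\rangle\frac{u\,Gu}{\langle u,Gu\rangle}.\tag{3.5}$$

Since $\|u\,Gu\|_1\le1/\lambda\le32/5$, the first assertion follows by integration.

If $s=1$ and $F\ge0$, replacing a function by its absolute value does not increase the quadratic functional minimized by $GF$. Thus $GF\ge0$. Then $\langle u,z_y\rangle=A(y)$, and the last factor in (3.5) is a density. Therefore

$$\|2u\dot u\|_1\le2\varepsilon\big(A(x)+A(\tilde x)+|A(x)-A(\tilde x)|\big)\le4\varepsilon A^*.\qquad∎$$

**Theorem 3.4.** *For every weight and every $N$, the first estimator of Good and Gaskins satisfies*

$$S_N\le\frac{2\log N+16}{N}.$$

*For large $N$ it also satisfies $S_N\ge(2\log N-C\log\log N)/N$, where $C$ is absolute.*

*Proof.* As observed in [3], the inequality $|u'|\le pu$ gives $Q(u)\le\lambda$, so $\lambda\ge1/2$. Since $G$ is symmetric and preserves positivity, $A=Gu/u$ and

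$$Gu=K*u-K*\big((Gu)\,\mu/u^2\big)\le K*u.$$

Also $(K*K)(t)/K(t)=(1+p|t|)/(2\lambda)$. Hence (3.4) gives $A(x)\le1+E_x[\,p|X-x|\,]$.

We have $u(x)^2\ge K(0)\mu\{x\}\ge\mu\{x\}/2$. For $r>0$ the exponential form of $K$ gives

$$\Pr(|X-x|\ge r)\le e^{-pr}\,\frac{u(x-r)+u(x+r)}{u(x)}\le e^{-pr}\sqrt{8/\mu\{x\}}.$$

Integrating the smaller of this bound and $1$, we get $A(x)\le2+\frac12\log(8/\mu\{x\})$.

On the segment between the empirical measures of two neighbors, every atom has mass at least $\min(\vartheta,1-\vartheta)/N$. Proposition 3.3 now yields

$$NS_N\le2\log N+10+2\log16\le2\log N+16.$$

For the lower bound, first place all observations at $0$. The estimate is $f(t)=p_0e^{-2p_0|t|}$ with $p_0=2^{-1/2}$. We move one observation to a point $d$ chosen as follows. Put $\rho=(N\log N)^{-1/2}$ and define $z$ by

$$(N-1)\rho(\rho+z)=1+\rho z.$$

Then $N\rho z=1+O(1/\log N)$, and so

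$$M:=2\rho z\log(1/z)=\frac{\log N-\log\log N+O(1)}N.$$

With $B=1+\rho^2+2\rho z$, define positive numbers $p,b,d$ by

$$2p^2=1+M/B,\qquad b^2=p/(B+M),\qquad e^{-pd}=z,$$

and let $\tilde u(t)=b\,(e^{-p|t|}+\rho e^{-p|t-d|})$. Direct calculation gives $\|\tilde u\|=1$ and

$$\tilde u\cdot(L+p^2)\tilde u=2pb^2\big[(1+\rho z)\delta_0+\rho(\rho+z)\delta_d\big]=\Big(1-\frac1N\Big)\delta_0+\frac1N\delta_d.$$

By Proposition 3.1, $\tilde u$ is the root for the new sample.

Both $p$ and $b^2$ equal $p_0+O(M)$, and $p\ge p_0$. On $[0,d]$ we have $\tilde u^2\ge b^2e^{-2pt}+2b^2\rho z$. With $t_0=\log\log N$ it follows that

$$\int_{t_0}^d(\tilde u^2-f)\ge2b^2\rho z\,(d-t_0)-CM\int_{t_0}^\infty(1+t)e^{-\sqrt2\,t}\,dt\ge\frac{\log N-C\log\log N}N.$$

Since both functions are densities, their $L^1$ distance is at least twice this quantity. ∎

**Remark.** The logarithm comes from the cross term in $\tilde u^2$. It joins the outlier to the rest of the sample by a plateau whose height is of order $1/N$ and whose length is of order $\log N$.

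**Remark.** Let $\Delta_N$ be the $L^1$ error of the first estimator for independent observations. Theorem 3.4 and McDiarmid's bounded differences inequality [10] give, for every density and every nonrandom weight,

$$\Pr(|\Delta_N-E\Delta_N|\ge t)\le2\exp\Big(-\frac{Nt^2}{2(\log N+8)^2}\Big).$$

## 4. Stability of the Second Estimator of Good and Gaskins and of the Pseudo Estimator

From now on $s=2$ and $\varepsilon=1/N$. We begin with a fixed $\tau\ge2$, on which the constants may depend. Put $k=1$ if $\tau>2$, and $k=2$ if $\tau=2$.

For $\lambda\in[5/32,1)$ we have $c\le p<q\le C$, and $\eta=q-p$ satisfies $\eta^2=\tau-2\sqrt\lambda$. Partial fractions give

$$K(t)=\frac{e^{-p|t|}}{2pq(p+q)}\Big(1+p\,\frac{1-e^{-\eta|t|}}\eta\Big).$$

Hence

$$c\,e^{-p|t|}b(t)\le K(t)\le Ce^{-p|t|}b(t),\qquad b(t)=1+\min(|t|,1/\eta).\tag{4.1}$$

Splitting the convolution integral at $0$ and $t$, we obtain

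$$(K*K)(t)\le C(1+|t|)\,b(t)K(t)\le C(1+|t|)^kK(t).\tag{4.2}$$

The linearized equation will take the form $g+Tg=\varphi$, and we need a bound for $g$ which does not depend on the arrangement of the sample. Where the steps of the chain are short, $T^2$ dominates a multiple of $T$, which produces cancellation as in the zero–two law [12]. Where they are long, they tend to increase $u$, so that $-\log u$ serves as a Lyapunov function in the sense of [11].

**Proposition 4.1.** *For fixed $\tau\ge2$ and all $N\ge2$, we have $S_N\le C(\log N)^k/N$.*

*Proof.* On the support of $\mu$ put

$$\Phi=-\log u\ge0,\qquad j(x)=E_x|X-x|,\qquad\ell=1+\max\Phi.$$

We show that $A^*(\mu)\le C\ell^k$.

On each unit interval $I$ we have $u\ge c\,\nu(I)$, so $\int_Id\nu/u\le C$. By (4.1) there is therefore $c_0>0$ such that

$$E_x\Big[e^{c_0|X-x|}\frac{u(x)}{u(X)}\Big]=\int e^{c_0|y-x|}K(x-y)\frac{d\nu(y)}{u(y)}\le C.\tag{4.3}$$

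Jensen's inequality gives $T\Phi\le\Phi-c_0j+C$. Applying $T$ once more,

$$T^2\Phi\le\Phi-c_0(j+Tj)+C.\tag{4.4}$$

Since $u\le1$, (4.3) also gives $E_xe^{c_0|X-x|}\le Ce^\ell$. Splitting the expectation at $|X-x|=2\ell/c_0$, we get $E_x|X-x|^2\le C\ell(1+j(x))$. Thus (3.4) and (4.2) imply

$$K*u/u\le C\ell^{k-1}(1+j).\tag{4.5}$$

Both $\log K$ and $\log u$ have Lipschitz constant at most one. Hence $T(y,\cdot)\ge e^{-2|x-y|}T(x,\cdot)$. Averaging over $y$ and using Jensen's inequality, we obtain

$$T^2(x,\cdot)\ge a(x)\,T(x,\cdot),\qquad a(x)=e^{-2j(x)}.\tag{4.6}$$

Now suppose that $g+Tg=\varphi$ on the support of $\mu$, with $|\varphi|\le1+j$. Then

$$(1+a)g=(1+a)\varphi-T\varphi+(T^2-aT)g.$$

By (4.6), $0\le T^2-aT\le T^2$ entrywise, and so

$$(1+a)|g|\le3+2j+Tj+T^2|g|.\tag{4.7}$$

Let $x$ maximize $|g|-3\Phi/c_0$. By (4.4),

$$T^2|g|(x)\le|g(x)|-3j(x)-3Tj(x)+C.$$

Substitution in (4.7) gives $a(x)|g(x)|\le C-j(x)$. This bounds $j(x)$, so $a(x)\ge c$, and therefore $|g(x)|\le C$. By the choice of $x$,

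$$|g|\le C+3\Phi/c_0\le C\ell\quad\text{on the support of }\mu.\tag{4.8}$$

By duality and the symmetry of $G$, the number $A(x)$ is the supremum of $g(x)$ over the functions $g=G(u\chi)/u$ with $|\chi|\le1$. Each of these satisfies $g+Tg=K*(u\chi)/u$. Hence (4.5) and (4.8) give $A^*(\mu)\le C\ell^k$.

Finally $u(x)^2\ge K(0)\mu\{x\}$. Along the segment in Proposition 3.3 we therefore have $\ell\le C\log\big(N/\min(\vartheta,1-\vartheta)\big)$. Integration in $\vartheta$ completes the proof. ∎

To reach the threshold $\tau=2$ in the lower bounds, we need samples for which $\lambda$ is close to one. For an integer $n\ge2$ and $d>0$, consider the $2n^2$ *sites*

$$\pm(d+i/n),\qquad i=0,\dots,n^2-1.$$

For $N\ge2n^3$ let $\mathbf x(n,d)$ distribute $N$ observations among the sites as evenly as possible, with counts that do not depend on $d$. Each site has mass between $1/(4n^2)$ and $(1+1/n)/(2n^2)$.

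**Lemma 4.2.** *Both the root and the pseudo root for $\mathbf x(n,d)$ satisfy $1-\lambda\le C/n$, and are at least $c/n^2$ at each site. The constants depend only on an upper bound for $\tau$.*

*Proof.* Testing (3.2) with a bump shows that $\nu(I)\le C$ for every unit interval $I$. This gives the bound at the sites.

Mollify, with a fixed bump of small support, the indicator of the set of points within distance one of a site. Normalize the result in $L^2$. This competitor shows that the maximum in either problem is at least $-\log(2n)-C/n$.

On the other hand, the sites are endpoints of nonoverlapping intervals of length $1/n$. The sum of $u^2$ over the sites is therefore at most $n\|u\|^2+2\|uu'\|_1\le n+2$. Hence

$$2\int\log u\,d\mu\le\log\int u^2\,d\mu\le-\log(2n)+C/n.$$

Comparing the two bounds gives $1-\lambda=Q(u)\le C/n$. ∎

**Proposition 4.3.** *For fixed $\tau\ge2$ and large $N$, we have $S_N\ge c(\log N)^k/N$.*

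*Proof.* Take $\mathbf x(n,1)$, with $n=2$ if $\tau>2$ and $n=\lceil(\log N)^2\rceil$ if $\tau=2$. Translate it so that its last site is $0$. If $\tau=2$, Lemma 4.2 gives $\eta\le C/\log N$. In both cases, therefore,

$$b(y)\ge c(\log N)^{k-1}\qquad\text{for }y\ge\tfrac1{20}\log N.\tag{4.9}$$

For $t\ge0$ we have $cn^{-2}e^{-t}\le u(t)\le Cne^{-ct}$. Hence there is a point $\tilde x$ with

$$u(\tilde x)=\sqrt\varepsilon,\qquad\tfrac13\log N\le\tilde x\le C\log N.$$

Move one observation to $\tilde x$. By Proposition 3.2, $\tilde u(\tilde x)\le C\sqrt\varepsilon$, so the new atom of $\tilde\nu$ has mass $\zeta\ge c\sqrt\varepsilon$. By the same proposition and Lemma 4.2, the atoms of $\nu$ at the old sites change by factors $1+O(n^2\sqrt\varepsilon)$.

The kernel changes very little. Indeed $\partial_\lambda K=-K*K$, so (4.2) and $|\lambda-\tilde\lambda|\le C\sqrt\varepsilon$ give

$$|\log\tilde K(t)-\log K(t)|\le C\sqrt\varepsilon\,(1+|t|)^2.$$

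All the distances involved are $O((\log N)^2)$. Consequently, uniformly for $0\le t\le\tilde x$,

$$\tilde u(t)=\big(1+O(N^{-2/5})\big)\big[u(t)+\zeta K(\tilde x-t)\big].\tag{4.10}$$

Let $t=\tilde x-y$ with $\frac1{20}\log N\le y\le\frac1{10}\log N$. Then $t\ge\tilde x/2$, so $b(t-x_i)\ge b(\tilde x-x_i)/2$ for every site $x_i$. From (4.1) and $|u'|\le pu$ we obtain

$$c\sqrt\varepsilon\,e^{py}\le u(t)\le\sqrt\varepsilon\,e^{py}.$$

Moreover

$$\zeta K(y)\ge c\sqrt\varepsilon\,e^{-py}b(y)\ge cN^{-1/5}u(t).$$

The error in (4.10) is therefore negligible in comparison with $\zeta K(y)$, and

$$\tilde u(t)^2-u(t)^2\ge u(t)\,\zeta K(y)\ge c\,\varepsilon\,b(y).$$

Integrate over $y$ and use (4.9). ∎

We turn to $0\le\tau\le\tau_0<2$. The constants now depend only on $\tau_0$. By Lemma 4.2 we can fix $n$ so that $\sqrt\lambda-\tau/2\ge c$ for all the samples $\mathbf x(n,d)$. The equation $(L+\lambda)u=0$ then has the characteristic roots $\pm\gamma\pm i\omega$, where

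$$\gamma^2=\tfrac12(\sqrt\lambda+\tau/2),\qquad\omega^2=\tfrac12(\sqrt\lambda-\tau/2)\ge c.$$

Each of its solutions satisfies

$$u(t-\pi/\omega)+u(t+\pi/\omega)=-2\cosh(\gamma\pi/\omega)\,u(t).\tag{4.11}$$

**Proposition 4.4.** *For $\tau\le\tau_0<2$ and large $N$, the second estimator has $S_N\ge cN^{-1/2}$.*

*Proof.* Let $u$ be the root for $\mathbf x(n,d)$. By Lemma 4.2 and $\|u'\|\le1$, there is $c_1>0$ such that $u\ge c_1$ within distance $c_1$ of $\pm d$. If $u>0$ on $[-d,d]$, then $(L+\lambda)u=0$ on $(-d,d)$, and (4.11) forces $d<\pi/\omega$.

By continuity there is a smallest $d$ for which $u$ has a zero $\tilde x\in[-d,d]$, and $c_1<d\le C$. Fix this $d$. Passing to the limit from smaller values gives $\nu=0$ on $(-d,d)$.

Move one observation to $\tilde x$. Proposition 3.2 gives $\|u-\tilde u\|_\infty\le C\sqrt\varepsilon$. With $\psi_0$ as in Proposition 2.4, put

$$\psi(t)=\psi_0(t-\tilde x)-\kappa\,\psi_0(t-d+c_1/2),$$

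where $\kappa\in[0,C]$ is chosen so that $\langle u,\psi\rangle=0$. For large $N$, the measure $\tilde\nu$ vanishes where $\psi<0$. Therefore

$$c\sqrt\varepsilon\le\frac\varepsilon{\tilde u(\tilde x)}\le\int\psi\,d(\tilde\nu-\nu)=\langle\tilde u-u,(L+\tilde\lambda)\psi\rangle\le C\int_{-d}^d|\tilde u-u|.$$

It remains to pass from the roots to their squares. On $[-d,d]$ the function $u$ solves a linear equation with bounded constant coefficients, and satisfies $|u|\le1$ and $u(d)\ge c_1$. It therefore belongs to a compact family of nonzero real analytic functions. Hence the measure $r(\delta)$ of $\{t\in[-d,d]:u(t)<\delta\}$ tends to zero with $\delta$, uniformly in $N$ and $\tau$. For a small fixed $\delta$,

$$\|\tilde u^2-u^2\|_1\ge\delta\Big(\int_{-d}^d|\tilde u-u|-C\sqrt\varepsilon\,r(\delta)\Big)\ge c\sqrt\varepsilon.\qquad∎$$

**Proposition 4.5.** *For $\tau\le\tau_0<2$ and large $N$, the pseudo estimator has $S_N\ge c$.*

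*Proof.* Let $u$ be the pseudo root for $\mathbf x(n,1)$, and let $y$ be the last site. Since $u\in L^2$, on $[y,\infty)$ it is $e^{-\gamma t}$ times a sinusoid of frequency $\omega$. At $\tilde x=y+\pi/\omega$ we therefore have

$$u(\tilde x)=-e^{-\gamma\pi/\omega}u(y)\le-c.$$

Move one observation to $\tilde x$. The site $y$ is still occupied, so the new pseudo root satisfies $\tilde u(y)>0$ and $\tilde u(\tilde x)>0$.

Suppose that $\|u^2-\tilde u^2\|_1\to0$ along some sequence of values of $N$ and $\tau$. Both functions are bounded in $H^2$. Along a subsequence the numbers $\gamma,\omega,\tilde x$ converge, and the functions converge in $C^1$ on compact sets to limits $U,\tilde U$ with $|U|=|\tilde U|$.

On the limiting interval $[y,\tilde x]$, the function $U$ is a damped sinusoid with $U(y)>0>U(\tilde x)$. It has exactly one zero there, and this zero is simple. Since $\tilde U\ge0$ at both endpoints, $\tilde U=|U|$ throughout the interval. But $|U|$ is not differentiable at the zero, which is a contradiction. ∎

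**Theorem 4.6.** *Let $\alpha\ge0$, $\beta>0$ and $\tau=\alpha/\sqrt{N\beta}$. The second estimator of Good and Gaskins always satisfies $S_N\le8N^{-1/2}$. Moreover, as $N\to\infty$:*

*(i) For fixed $\tau>2$, both the second estimator and the pseudo estimator have $S_N\asymp(\log N)/N$.*

*(ii) For $\tau=2$, both have $S_N\asymp(\log N)^2/N$.*

*(iii) Uniformly for $0\le\tau\le\tau_0<2$, the second estimator has $S_N\asymp N^{-1/2}$ and the pseudo estimator has $S_N\asymp1$.*

*Proof.* The first assertion is contained in Proposition 3.2. For $\tau\ge2$ the two estimators coincide, and Propositions 4.1 and 4.3 give (i) and (ii). Propositions 4.4 and 4.5 give the lower bounds in (iii). The remaining upper bound is the trivial one, $S_N\le2$. ∎

**Remark.** The instability of the pseudo estimator also occurs under random sampling from a distribution which depends on $N$. Fix $\tau<2$, let $\mu$ be uniform on the sites of $\mathbf x(n,1)$, and define $u$ and $\tilde x$ from $\mu$ as in Proposition 4.5. Draw two independent samples from $(1-1/N)\mu+\delta_{\tilde x}/N$. With probability tending to $e^{-1}(1-e^{-1})$, the first misses $\tilde x$ and the second contains both $\tilde x$ and $y$. On this event the first pseudo estimate tends to $u^2$ in probability, by Proposition 3.1. The second stays a fixed distance from $u^2$, by the argument of Proposition 4.5.
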